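# SHARP RESIDUAL ESTIMATES IN THE FUZZY MULTIPLIER RULE FOR SMOOTH AND ASPLUND SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a lower semicontinuous function over a closed set, subject to finitely many lower semicontinuous inequalities and continuous equalities, in an Asplund space or a Banach space with a $\beta$-smooth norm. With no constraint qualification, we obtain a fuzzy multiplier rule whose cost multiplier is one. Its residual is uniformly small on any prescribed compact set, and at the same time is bounded in norm by any prescribed positive, nondecreasing, unbounded function of the size of the multipliers and subderivatives. In every infinite dimensional space of either kind, neither the compactness of the set nor the unboundedness of the function can be dropped.

## 1. INTRODUCTION

We are concerned with multiplier rules that hold at every local solution of a constrained problem with non-Lipschitz data. Such a rule says that a combination of subderivatives of the data, taken at nearby points, is close to zero. We call this combination the *residual*, and we ask how small it can be made.

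Borwein, Treiman and Zhu [3, Theorem 2.1] proved that in a reflexive space the residual can be placed in any weak neighborhood of zero, with multipliers summing to one. They asked whether this extends to more general smooth spaces, by which they meant spaces whose norm is smooth with respect to some bornology $\beta$. For Fréchet subderivatives, extensions were given by Zhu [16] in Fréchet smooth spaces, and by Ngai and Théra [12] and Mordukhovich and Wang [11] in Asplund spaces. Nghia [13] showed that in Asplund spaces the cost multiplier may be taken equal to one. All of these rules, like the related formulas for suprema in [14], control the residual in the weak-star topology, that is, on finitely many vectors.

A second group of results, going back to Kruger and Mordukhovich [10] (see also [11]), controls the residual in norm, but only as a small fraction of the total length of the normal vectors involved. Vanderwerff and Zhu [15] showed that a residual which is simply small in norm is not generally available in infinite dimensions. It is available under additional uniform or relative semicontinuity hypotheses [2, 4, 7, 8, 9].

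Our main result, Theorem 2.2, improves both kinds of estimate with one choice of points and multipliers, and with cost multiplier one. Finite sets of vectors are replaced by compact sets, and the linear bound on the norm is replaced by a bound of arbitrarily slow growth. To our knowledge these estimates are new already in Hilbert space. They hold in Asplund spaces and in $\beta$-smooth spaces for every bornology $\beta$. This answers the question of [3] in full, and covers for instance $\ell_1$, $L_1[0,1]$ and $C[0,1]$.

The usual way to gain compactness in this subject is to restrict the problem to a finite dimensional subspace, which gives up control of the residual in the other directions. We add instead the square of an equivalent norm adapted to the compact set, and then penalize the constraints. If the penalty is exact, the residual is small in norm. If not, the residual stays bounded while the size of the multipliers and subderivatives becomes as large as we please.

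Section 2 contains the multiplier rule. Section 3 shows that its two residual estimates are sharp. In particular, it determines all weak-star closed, absolutely convex norm neighborhoods of zero that can be used in [3, Theorem 2.1].

## 2. NECESSARY CONDITIONS IN SMOOTH AND ASPLUND SPACES

### 2.1. Notation and Terminology

Throughout, $X$ is a real Banach space, $B_X$ is its closed unit ball and $X^*$ is its dual. For $K\subset X$ we write
$$\|x^*\|_K:=\sup_{k\in K}|\langle x^*,k\rangle|,\qquad K^\circ:=\{x^*:\|x^*\|_K\le1\}.$$
Lower semicontinuous functions take values in $\mathbb R\cup\{\infty\}$, and continuous functions are real valued. We write $t^+=\max\{t,0\}$, $\delta_C$ for the indicator function of $C$, and $\partial$ for the subdifferential of convex analysis.

A *bornology* $\beta$ is an upward directed family of closed, bounded, symmetric sets that covers $X$ and is stable under positive multiples. A function is *$\beta$-differentiable* at a point if it is Gâteaux differentiable there, uniformly over directions in each member of $\beta$. It is *$\beta$-smooth* at $x$ if it is $\beta$-differentiable near $x$ and its derivative is continuous at $x$ for the topology of uniform convergence on members of $\beta$.

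For $f(x)<\infty$, let $Df(x)$ be the set of derivatives $\nabla g(x)$ of *test functions* $g$ such that $f-g$ has a local minimum at $x$. We work in either of two settings.

**(S)** $X$ has an equivalent norm that is $\beta$-smooth away from $0$. Test functions are locally Lipschitz and $\beta$-smooth at $x$. Thus $Df$ consists of the $\beta$-viscosity subderivatives of [3, 4].

**(A)** $X$ is an Asplund space. Test functions are Fréchet differentiable at $x$. Thus $Df$ is the Fréchet subdifferential.

The normal cone to a closed set is $N_D(C,x):=D\delta_C(x)$. In both settings, $x^*\in Df(x)$ implies
$$\langle x^*,v\rangle\le\liminf_{t\to0^+}\frac{f(x+tv)-f(x)}{t}\qquad\text{for all }v\in X. \tag{1}$$

We use two published results.

*Ekeland's principle* [5]. Let $\Phi$ be lower semicontinuous and bounded below on a closed subset of a Banach space, let $\alpha,t>0$, and let $\Phi(y)\le\inf\Phi+\alpha<\infty$. Then there is $z$ with $\|z-y\|\le t$ and $\Phi(z)\le\Phi(y)$ that minimizes $\Phi+(\alpha/t)\|\cdot-z\|$ on that set.

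*The fuzzy sum rule* ([4, Section 2] for (S), [6] for (A)). Let $f$ be lower semicontinuous and $\Psi$ locally Lipschitz, and let $f+\Psi$ have a finite local minimum at $z$. Then for every $\gamma>0$ there are $x,w$ within $\gamma$ of $z$ such that $|f(x)-f(z)|<\gamma$ and $0\in Df(x)+D\Psi(w)+\gamma B_{X^*}$.

### 2.2. Necessary Conditions

Let $C\subset X$ be closed, let $g_0,\dots,g_M$ be lower semicontinuous, and let $g_{M+1},\dots,g_N$ be continuous. These assumptions are part of the problem
$$
\begin{aligned}
\mathcal P:\quad&\text{minimize } g_0(x)\\
&\text{subject to } g_i(x)\le0\ \ (1\le i\le M),\quad g_i(x)=0\ \ (M<i\le N),\quad x\in C.
\end{aligned}
$$
As in [3], we use signs $\tau_i$ with $\tau_i=1$ for $0\le i\le M$ and $\tau_i\in\{-1,1\}$ for $M<i\le N$.

**Definition 2.1.** A *multiplier system* consists of points $x_0,\dots,x_{N+1}$, signs $\tau_i$, numbers $\lambda_1,\dots,\lambda_N>0$, and functionals
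$$x_i^*\in D(\tau_ig_i)(x_i)\quad(0\le i\le N),\qquad x_{N+1}^*\in N_D(C,x_{N+1}).$$
Its *residual* and its *size* are
$$r:=x_0^*+\sum_{i=1}^N\lambda_ix_i^*+x_{N+1}^*,\qquad s:=\sum_{i=1}^N\lambda_i(1+\|x_i^*\|)+\|x_{N+1}^*\|.$$
It is an *$\varepsilon$-system at $\bar x$* if
$$\|x_i-\bar x\|<\varepsilon\quad(0\le i\le N+1),\qquad |g_i(x_i)-g_i(\bar x)|<\varepsilon\quad(0\le i\le N). \tag{2}$$

**Theorem 2.2.** *Assume (S) or (A), and let $\bar x$ be a local solution of $\mathcal P$ with $g_0(\bar x)<\infty$. Let $\varepsilon>0$, let $K\subset X$ be norm compact, and let $\omega:[0,\infty)\to(0,\infty)$ be nondecreasing and unbounded. Then there is an $\varepsilon$-system at $\bar x$ such that*

(i) $\|r\|_K<\varepsilon$;

(ii) $\|r\|<\omega(s)$;

(iii) $s\,\|x_i-x_0\|<\varepsilon$ *for* $1\le i\le N+1$.

We postpone the proof and first relate the theorem to earlier rules. Dividing $r$ by $1+\sum\lambda_i$ gives the following.

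**Corollary 2.3.** *Let $X$ and $\bar x$ be as in Theorem 2.2, let $\varepsilon>0$, and let $V\subset X^*$ contain the polar of a compact set. Then there are points satisfying (2), signs $\tau_i$, and $\mu_i\ge0$ with $\sum_{i=0}^N\mu_i=1$, such that*
$$0\in\sum_{i=0}^N\mu_iD(\tau_ig_i)(x_i)+N_D(C,x_{N+1})+V. \tag{3}$$
*All the $\mu_i$ can be taken positive.*

Every weak-star neighborhood of zero contains the polar of a finite set. So in setting (S) the corollary includes the extension asked for in [3].

Estimate (ii) makes the residual small in norm under a qualification that involves no rate of growth.

**Corollary 2.4.** *Let $X$ and $\bar x$ be as in Theorem 2.2. Suppose that, for some $\varepsilon_0>0$, every sequence of $\varepsilon_0$-systems at $\bar x$ with bounded residuals has bounded sizes. Then for every $\varepsilon>0$ there is an $\varepsilon$-system with $\|r\|<\varepsilon$.*

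*Proof.* We may assume $\varepsilon\le\varepsilon_0$. Let $m(t)\in[0,\infty]$ be the infimum of $\|r\|$ over the $\varepsilon_0$-systems of size at least $t$. Then $m$ is nondecreasing and tends to $\infty$. Apply Theorem 2.2 with $\omega(t)=\max\{\varepsilon,\min\{t,m(t)\}\}$. The inequalities $m(s)\le\|r\|<\omega(s)$ force $\omega(s)=\varepsilon$. $\square$

*Remark 2.5.* (a) Theorem 2.1 of [3] is stated with concave Fréchet smooth test functions. In a reflexive space these give the same subderivatives as (A). Indeed, take a Fréchet smooth norm and $x^*\in Df(x)$. There is a continuous nondecreasing $\alpha$ with $\alpha(0)=0$ such that $f(x+v)\ge f(x)+\langle x^*,v\rangle-\|v\|\alpha(\|v\|)$ for small $v$. Then $y\mapsto\langle x^*,y\rangle-\int_0^{2\|y-x\|}\alpha$ is a concave smooth test function. Hence Corollary 2.3 contains that theorem.

(b) With $K$ finite, (i) is a weak-star rule with cost multiplier one, as in [13]. With $\omega(t)=\varepsilon(1+t)$, (ii) becomes, after division by $1+s$, a normalized norm condition of the type in [10, 11]. One may equally take $\omega(t)=\varepsilon\log\log(3+t)$. Estimate (iii) is the analogue of the diameter estimate in the sum rules of [4].

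(c) Estimate (i) gives $\|T^*r\|<\varepsilon$ for any prescribed compact linear operator $T$ into $X$. For example, if $X=L_2(\Omega)$ with $\Omega\subset\mathbb R^d$ bounded and open, the residual can be made small in the norm of $H^{-1}(\Omega)$.

### 2.3. Proof of Theorem 2.2

We begin with two standard facts. Products of copies of $X$ carry the sum norm.

**Lemma 2.6.** *Let $f_0,\dots,f_k$ be lower semicontinuous on $X$, and let $\Psi$ be convex and continuous on $X^{k+1}$. Suppose that $y\mapsto\sum f_i(y_i)+\Psi(y)$ has a finite local minimum at $z$. Then for every $\gamma>0$ there are $x,w\in X^{k+1}$ within $\gamma$ of $z$, $x_i^*\in Df_i(x_i)$ and $(w_0^*,\dots,w_k^*)\in\partial\Psi(w)$ such that*
$$|f_i(x_i)-f_i(z_i)|<\gamma,\qquad\|x_i^*+w_i^*\|<\gamma\qquad(0\le i\le k).$$

*Proof.* In setting (A), $X^{k+1}$ is Asplund. In setting (S), the Euclidean product of the smooth norms is smooth for the product bornology. Apply the fuzzy sum rule to $F(y)=\sum f_i(y_i)$ and $\Psi$.

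By (1), $D\Psi\subset\partial\Psi$. Freezing all variables but one in a test function shows that $DF(x)\subset\prod Df_i(x_i)$. Finally, by lower semicontinuity, $x\to z$ and $F(x)\to F(z)$ imply $f_i(x_i)\to f_i(z_i)$ for each $i$. $\square$

In particular, for lower semicontinuous $f$ with $f(u)<\infty$ and for $\gamma>0$,
$$\text{there is }x\text{ with }\|x-u\|<\gamma,\quad f(x)<f(u)+\gamma,\quad Df(x)\ne\emptyset. \tag{4}$$
To see this, use Ekeland's principle on a small ball about $u$ to find an interior point $z$ with $f(z)\le f(u)$ that minimizes $f+L\|\cdot-z\|$ there, for some $L$. Then apply Lemma 2.6 with $k=0$.

**Lemma 2.7.** *Let $\varphi:\mathbb R\to(0,\infty)$ be a $C^\infty$ bijection with $\varphi'>0$, and put $\varphi(\infty)=\infty$. If $f(x)<\infty$, then $D(\varphi\circ f)(x)\subset\varphi'(f(x))Df(x)$.*

*Proof.* Let $g$ be a test function with $g\le\varphi\circ f$ near $x$ and equality at $x$. Then $g>0$ near $x$. The function $\varphi^{-1}\circ g$ is a test function that lies below $f$ near $x$ and agrees with $f$ at $x$. Its derivative at $x$ is $\nabla g(x)/\varphi'(f(x))$. $\square$

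For a lower semicontinuous $h\not\equiv\infty$, we measure the violation of the constraint $h\le0$ by
$$d_h(x):=\inf_{y\in X}\{\|x-y\|+h(y)^+\}.$$
This function is $1$-Lipschitz, and $d_h(x)=0$ if and only if $h(x)\le0$.

The next lemma lets us treat an equality as a single inequality. It uses connectedness, as does [3, Theorem 2.12]. Reading off the sign of a multiplier at an infeasible point is familiar from exterior penalty arguments such as [1].

**Lemma 2.8.** *If $h$ is continuous and $h(x)>0$, then $d_{|h|}(x)=d_h(x)$.*

*Proof.* Clearly $d_h\le d_{|h|}$. Points $y$ with $h(y)\ge0$ contribute equally to the two infima. If $h(y)<0$, the segment $[x,y]$ contains a zero of $h$, so $d_{|h|}(x)\le\|x-y\|$. $\square$

The following result takes the place of the description of normals to level sets in [3]. The lower bounds in (c) are what will produce estimate (ii).

**Theorem 2.9.** *Assume (S) or (A). Let $f,h_1,\dots,h_k$ ($k\ge0$) be lower semicontinuous and not identically $\infty$, let $Q$ be convex and continuous, and let $a_1,\dots,a_k>0$. Suppose that $G:=f+Q+\sum a_id_{h_i}$ has a finite local minimum at $u$, and that $d_{h_i}(u)>0$ for all $i$.*

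*Then for every $\gamma>0$ there are points $x_0,w_0\in u+\gamma B_X$ and $x_1,\dots,x_k\in X$, functionals $x_0^*\in Df(x_0)$, $w^*\in\partial Q(w_0)$ and $x_i^*\in Dh_i(x_i)$, and numbers $\lambda_i\in(0,a_i)$ such that, for $1\le i\le k$:*

(a) $|f(x_0)-f(u)|<\gamma$ *and* $\|x_i-u\|+h_i(x_i)^+<d_{h_i}(u)+\gamma$;

(b) $\|x_0^*+\sum_{j=1}^k\lambda_jx_j^*+w^*\|<\gamma$;

(c) $\lambda_i\|x_i^*\|<2a_i$, *and either $\lambda_i\|x_i^*\|>a_i/2$, or else $h_i(x_i)>0$ and $\lambda_i>a_i/2$.*

*Proof.* Let $U$ be a closed ball about $u$ on which $G\ge G(u)$, and put $A:=1+\sum a_i$. For $\sigma>0$ let $\varphi(t):=\sigma\log(1+e^{t/\sigma})$. Then
$$t^+<\varphi(t)<t^++\sigma,\qquad0<\varphi'<1,\qquad\varphi'(t)>\tfrac12\ \text{ for }t>0. \tag{5}$$
The objects constructed below depend on $\sigma$, and all limits are taken as $\sigma\to0^+$.

On $U\times X^k$ consider the lower semicontinuous function
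$$H(y):=f(y_0)+Q(y_0)+\sum_{i=1}^ka_i\big(\|y_0-y_i\|+\varphi(h_i(y_i))\big).$$
By (5),
$$H(y)-G(u)\ge\big[G(y_0)-G(u)\big]+\sum_{i=1}^ka_i\big[\|y_0-y_i\|+h_i(y_i)^+-d_{h_i}(y_0)\big], \tag{6}$$
and each bracket is nonnegative.

Choose $\hat y$ with $\hat y_0=u$ and $\|u-\hat y_i\|+h_i(\hat y_i)^+<d_{h_i}(u)+\sigma$. Then $H(\hat y)\le G(u)+2A\sigma$. Ekeland's principle gives $z$ with $\|z-\hat y\|\le\sqrt\sigma$ and $H(z)\le G(u)+2A\sigma$ that minimizes $H+2A\sqrt\sigma\,\|\cdot-z\|$.

Thus $z_0\to u$, and at $y=z$ each bracket in (6) tends to $0$. As $Q$ and the $d_{h_i}$ are continuous,
$$f(z_0)\to f(u),\qquad\|z_i-u\|+h_i(z_i)^+\to d_{h_i}(u).$$

For small $\sigma$, the point $z_0$ is interior to $U$. Apply Lemma 2.6, with tolerance $\sigma$, to $f_0=f$, $f_i=a_i\varphi\circ h_i$ and
$$\Psi(y)=Q(y_0)+\sum_{i=1}^ka_i\|y_0-y_i\|+2A\sqrt\sigma\,\|y-z\|.$$
Let $x$ and $w$ be the resulting points. By (5), $h_i(x_i)^+-h_i(z_i)^+\to0$. Therefore $x_0,w_0\to u$ and
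$$f(x_0)\to f(u),\qquad\|x_i-u\|+h_i(x_i)^+\to d_{h_i}(u), \tag{7}$$
which gives (a).

By Lemma 2.7, the subderivative obtained for $f_i$, $i\ge1$, has the form $\lambda_ix_i^*$, where $x_i^*\in Dh_i(x_i)$ and $\lambda_i=a_i\varphi'(h_i(x_i))\in(0,a_i)$. The convex sum rule applied to $\Psi$ provides $w^*\in\partial Q(w_0)$ and $b_i^*\in\partial\|\cdot\|(w_0-w_i)$ with
$$\|\lambda_ix_i^*-a_ib_i^*\|\to0,\qquad\Big\|x_0^*+w^*+\sum_{i=1}^ka_ib_i^*\Big\|\to0.$$
Since $\|b_i^*\|\le1$, this gives (b) and the upper bound in (c) for small $\sigma$.

It remains to prove the alternative in (c), again for small $\sigma$. If $w_i\ne w_0$, then $\|b_i^*\|=1$, so $\lambda_i\|x_i^*\|>a_i/2$. If $w_i=w_0$, then $\|x_i-u\|\le3\sigma+\sqrt\sigma$. Since $d_{h_i}(u)>0$, (7) then forces $h_i(x_i)>0$, and (5) gives $\lambda_i>a_i/2$. $\square$

We now return to $\mathcal P$, assumed to have a feasible point. Put
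$$d_i:=d_{g_i}\ \ (1\le i\le M),\qquad d_i:=d_{|g_i|}\ \ (M<i\le N),\qquad d_{N+1}:=d_{\delta_C}.$$
Let $d:=(d_1,\dots,d_{N+1})$ and $E(x):=|d(x)|$, where $|\cdot|$ is the Euclidean norm. The function $E$ is Lipschitz and vanishes exactly on the feasible set.

**Proposition 2.10.** *Let $Q$ be convex and continuous, let $\theta:\mathbb R^{N+1}\to\mathbb R$, and let $g_0+Q+\theta\circ d$ have a finite local minimum at $u$. Suppose that $\theta$ is differentiable at $d(u)$ and that its gradient $a$ there is a positive multiple of $d(u)$. Then for every $\gamma>0$ there are a multiplier system, a point $w\in u+\gamma B_X$ and $w^*\in\partial Q(w)$ such that*
$$\|r+w^*\|<\gamma,\qquad |a|/2\le s\le3(N+1)|a|+\gamma,$$
*and*
$$
\begin{gathered}
\|x_0-u\|\le\gamma,\qquad g_0(x_0)<g_0(u)+\gamma,\\
\|x_i-u\|<d_i(u)+\gamma\ \ (1\le i\le N+1),\qquad\tau_ig_i(x_i)<d_i(u)+\gamma\ \ (1\le i\le N).
\end{gathered}
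$$

*Proof.* Let $I:=\{i:d_i(u)>0\}=\{i:a_i>0\}$. For an equality index $i\in I$, let $\tau_i$ be the sign of $g_i(u)\neq0$. Let all other signs be $1$. Put $h_i:=\tau_ig_i$ for $1\le i\le N$, and $h_{N+1}:=\delta_C$. By Lemma 2.8, $d_i=d_{h_i}$ near $u$ for each $i\in I$.

Since $d$ is Lipschitz, for $x$ near $u$ we have
$$\theta(d(x))\le\theta(d(u))+\sum_{i\in I}a_i\big(d_i(x)-d_i(u)\big)+\tfrac\gamma2\|x-u\|.$$
Hence $u$ is a local minimizer of $g_0+\big(Q+\frac\gamma2\|\cdot-u\|\big)+\sum_{i\in I}a_id_{h_i}$. Theorem 2.9, with tolerance $\gamma/4$, supplies the point $w$ and the entries of the system with indices in $\{0\}\cup I$. If $N+1\in I$, we absorb $\lambda_{N+1}$ into the normal vector. The corresponding part of the residual is at distance less than $3\gamma/4$ from a point of $-\partial Q(w)$.

By Theorem 2.9(c), each $i\in I$ contributes between $a_i/2$ and $3a_i$ to the size. For $i=N+1$ this uses the fact that $h_{N+1}(x_{N+1})=0$, which excludes the second alternative. Note also that $|a|\le\sum a_i\le(N+1)|a|$.

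If $N+1\notin I$, take $x_{N+1}=u$ and $x_{N+1}^*=0$. If $1\le i\le N$ and $i\notin I$, then $g_i(u)\le0$, and (4) provides suitable $x_i$ and $x_i^*$. Choose the corresponding $\lambda_i>0$ so small that these indices together add less than $\gamma/4$ to the size, and hence to the norm of the residual. $\square$

*Proof of Theorem 2.2.* Translate so that $\bar x=0$, and replace each $g_i$ by $g_i-g_i(0)$. This leaves the subderivatives unchanged, keeps $0$ feasible and does not enlarge the feasible set. So we may assume $g_i(0)=0$ for all $i$.

Let $\delta:=\min\{1,\varepsilon/(7(N+1))\}$. Choose $\rho\in(0,\delta)$ so that, on $\rho B_X$,

- $g_0\ge0$ at feasible points;
- $g_i>-\delta$ for $0\le i\le M$;
- $|g_i|<\delta$ for $M<i\le N$.

*Step 1: a norm adapted to $K$.* Passing to the closed absolutely convex hull of $K\cup\{0\}$, we may assume that $K$ is absolutely convex. Put
$$\kappa:=1+\sup_{k\in K}\|k\|,\qquad\eta:=\frac{\rho}{4\kappa}.$$
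For $R\ge1$ let $p_R$ be the Minkowski functional of $K+R^{-1}B_X$. It is a norm with $\kappa^{-1}\|x\|\le p_R(x)\le R\|x\|$, and $p_R\le1$ on $K$. We claim that $R$ can be chosen so that
$$x\in\rho B_X,\quad E(x)\le1/R,\quad g_0(x)+p_R(x)^2\le0\quad\Longrightarrow\quad p_R(x)<\eta. \tag{8}$$

Otherwise, for every integer $j\ge1$ there is $y_j\in\rho B_X$ with $E(y_j)\le1/j$ and
$$\eta^2\le p_j(y_j)^2\le-g_0(y_j)<1.$$
Then $y_j\in K+j^{-1}B_X$, so a subsequence converges to some $y\in\rho B_X$. This point is feasible and $g_0(y)\le-\eta^2$, a contradiction. Fix $R$ as in (8) and write $p:=p_R$.

*Step 2: common estimates.* We shall apply Proposition 2.10 with $Q=p^2+\nu\|\cdot-u\|$, where $\nu>0$, at points $u$ satisfying
$$\|u\|<\rho/4,\qquad g_0(u)\le0,\qquad|a|E(u)\le2\delta. \tag{9}$$
For all small $\gamma$, the resulting system is an $\varepsilon$-system that satisfies (iii). Indeed, $d_i(u)\le\|u\|$ because $d_i(0)=0$. So all the $x_i$ lie in $\rho B_X$, and $g_i(x_i)<\rho$ for $0\le i\le M$. Together with the choice of $\rho$, this gives (2). Moreover,
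$$s\|x_i-x_0\|\le\big(3(N+1)|a|+\gamma\big)\big(E(u)+2\gamma\big),$$
and the limit of the right side as $\gamma\to0$ is at most $6(N+1)\delta<\varepsilon$.

Every $v^*\in\partial(p^2)(w)$ satisfies $|\langle v^*,x\rangle|\le2p(w)p(x)$ for all $x$. Since $p(w)\le p(u)+R\gamma$, we obtain
$$\|r\|_K\le2\big(p(u)+R\gamma\big)+\kappa(\nu+\gamma),\qquad\|r\|\le2R\big(p(u)+R\gamma\big)+\nu+\gamma. \tag{10}$$

*Step 3: the choice of $u$.* There are two cases.

*Case 1: for some $n\ge1$, $g_0+p^2+nE\ge0$ on $\rho B_X$.* Let $0<\nu<\rho/4$ and $c:=n^2/(4\nu^2)$. Since $nE\le\nu^2+cE^2$, the function $\Phi:=g_0+p^2+cE^2$ is at least $-\nu^2$ on $\rho B_X$, and $\Phi(0)=0$. Ekeland's principle gives $u$ with $\|u\|\le\nu$ and $\Phi(u)\le0$ that minimizes $\Phi+\nu\|\cdot-u\|$ on $\rho B_X$.

Take $\theta=c|\cdot|^2$. Then $a=2c\,d(u)$ and $|a|E(u)=2cE(u)^2\le-2g_0(u)<2\delta$, so (9) holds. As $p(u)\le R\nu$, choosing first $\nu$ and then $\gamma$ small in (10) yields $\|r\|_K<\varepsilon$ and $\|r\|<\omega(0)\le\omega(s)$.

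*Case 2: for every $n\ge1$, $g_0+p^2+nE$ takes a negative value on $\rho B_X$.* Fix $n\ge R$ with $\omega(n/2)>2R\eta+1$, and fix $0<\nu<\min\{1,\varepsilon/(2\kappa)\}$. Let $\Phi:=g_0+p^2+nE$. Ekeland's principle, started at a point where $\Phi<0$, gives $u\in\rho B_X$ with $\Phi(u)<0$ that minimizes $\Phi+\nu\|\cdot-u\|$ on $\rho B_X$.

We have $nE(u)<-g_0(u)<\delta\le1$. So (8) gives $p(u)<\eta$, and hence $\|u\|<\rho/4$. Also $g_0(u)<0$, so $u$ is infeasible and $E(u)>0$. Therefore $\theta=n|\cdot|$ is differentiable at $d(u)$, with gradient $a=n\,d(u)/E(u)$. Thus $|a|=n$, (9) holds, and $s\ge n/2$.

Since $2\eta<\varepsilon/2$, for small $\gamma$ the estimates (10) give $\|r\|_K<\varepsilon$ and
$$\|r\|<2R\eta+1<\omega(n/2)\le\omega(s).\qquad\square$$

*Remark 2.11.* The proof establishes an alternative for each $\varepsilon$ and $K$. Among the $\varepsilon$-systems satisfying (i) and (iii), either $\|r\|$ can be made arbitrarily small, or $s$ can be made arbitrarily large while $\|r\|$ stays bounded.

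## 3. SHARPNESS OF THE NECESSARY CONDITIONS

### 3.1. Limiting Examples

Vanderwerff and Zhu [15] showed that the residual cannot always be small on the unit ball. The next theorem follows their idea of placing two functions on interlaced, disjoint pieces, and adapts it to an arbitrary noncompact bounded absolutely convex set. It uses only inequality (1), so it applies in both of our settings.

**Theorem 3.1.** *Let $K$ be a bounded, absolutely convex subset of a Banach space $X$ that is not relatively compact. Then there are $e_0,e_1\in K$, $\varepsilon_0>0$, and lower semicontinuous functions $g_0,g_1$ vanishing at $0$, with the following properties.*

(a) *The point $0$ minimizes $g_0$ subject to $g_1\le0$.*

(b) *For $i=0,1$, let $x_i\in\varepsilon_0B_X$ with $g_i(x_i)<\infty$, and let $x_i^*$ satisfy (1) for $g_i$ at $x_i$. Let $r=\mu_0x_0^*+\mu_1x_1^*$, where $\mu_0,\mu_1\ge0$ and $\mu_0+\mu_1\ge1$. Then*
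$$|\langle r,e_0\rangle|>1\qquad\text{or}\qquad|\langle r,e_1\rangle|\,\|r\|_K>1. \tag{11}$$
*In particular, $\|r\|_K>1$.*

We draw two consequences before giving the proof.

**Corollary 3.2.** *Assume (S) or (A). Let $V$ be a weak-star closed, absolutely convex norm neighborhood of $0$ in $X^*$. The following are equivalent.*

(a) *For every problem $\mathcal P$, every local solution of finite cost and every $\varepsilon>0$, inclusion (3) holds for some signs, some points satisfying (2), and some $\mu_i\ge0$ summing to one.*

(b) *$V$ contains the polar of a compact set.*

*Proof.* Corollary 2.3 shows that (b) implies (a). Conversely, the bipolar theorem gives $V=K^\circ$ for a closed, bounded, absolutely convex set $K\subset X$. If $K$ is not compact, then (a) fails for the problem of Theorem 3.1 with $C=X$. $\square$

In the reflexive setting of [3], closed convex subsets of $X^*$ are weak-star closed. There Corollary 3.2 covers every closed absolutely convex neighborhood of zero.

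**Corollary 3.3.** *Assume (S) or (A), with $X$ infinite dimensional. There are a problem $\mathcal P$ with solution $0$ and an $\varepsilon_0>0$ such that no bounded net, and no sequence, of residuals of $\varepsilon_0$-systems converges weak-star to $0$. For this problem and any bounded $\omega$, estimates (i) and (ii) cannot both hold once $\varepsilon$ is small, even for a fixed two-point set in place of $K$.*

*Proof.* Apply Theorem 3.1 to $B_X$ and take $C=X$. By (11), if $\langle r,e_0\rangle\to0$ and $\langle r,e_1\rangle\to0$, then $\|r\|\to\infty$. For the assertion about sequences, recall that weak-star convergent sequences are bounded. $\square$

A bounded weak-star null net converges uniformly on compact sets. Corollary 3.3 shows that estimate (i) cannot be deduced from the earlier weak-star rules by this route.

The numbers $\lambda_i$ themselves must also be counted in the size.

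**Example 3.4.** Let $X=C=\ell_2$, with orthonormal basis $(b_n)_{n\ge1}$, and let $M=N=1$ and $g_0(x)=-\langle b_1,x\rangle$. For $n\ge2$, put $g_1=n^{-2}$ on the ray $\{b_1/n+t(b_1+b_n):t\ge0\}$. Put $g_1(0)=0$, and $g_1=\infty$ elsewhere. A convergent sequence taken from distinct rays tends to $0$, so $g_1$ is lower semicontinuous. The only feasible point is $0$.

By (1), a subderivative of $g_1$ at $0$ is nonpositive at $b_1$, and a subderivative on the $n$th ray is nonpositive at $b_1+b_n$. Hence every residual $r=-b_1+\lambda_1x_1^*$ has $\|r\|\ge1/\sqrt2$. Since $\lambda_1\|x_1^*\|\le1+\|r\|$, the inequality $\|r\|<(1+\lambda_1\|x_1^*\|)/10$ is impossible. So (ii) fails if $s$ is replaced by $\lambda_1\|x_1^*\|$.

### 3.2. Proof of Theorem 3.1

**Lemma 3.5.** *For $K$ as in Theorem 3.1, there are $e_n\in K$ and a bounded sequence $e_n^*\in X^*$, $n\ge0$, such that $\langle e_n^*,e_n\rangle=1$ and $\langle e_j^*,e_n\rangle=0$ for $j<n$.*

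*Proof.* Choose $c>0$ and a sequence $(k_j)$ in $K$ with $\|k_j-k_l\|\ge4c$ for $j\ne l$. Suppose that $e_0^*,\dots,e_{n-1}^*$ have been chosen, and let $T=(e_0^*,\dots,e_{n-1}^*):X\to\mathbb R^n$, with $T=0$ if $n=0$.

The absolutely convex set $T(K)$ is a neighborhood of $0$ in its linear span, and $(Tk_j)$ has a convergent subsequence. So for each $t>0$ there are $j\ne l$ and $k\in K$ with $T(k_j-k_l)/2=tTk$. The vector
$$e_n:=\frac{(k_j-k_l)/2-tk}{1+t}$$
lies in $K\cap\ker T$, and $\|e_n\|>c$ if $t$ is small. The Hahn–Banach theorem gives $e_n^*$ with $\langle e_n^*,e_n\rangle=1$ and $\|e_n^*\|\le1/c$. $\square$

*Proof of Theorem 3.1.* Let $Y_n:=\bigcap_{j<n}\ker e_j^*$ and $Y:=\bigcap_nY_n$. Note that $e_k\in Y_n$ for $k\ge n$. The matrix $(\langle e_j^*,e_l\rangle)_{j,l\le2}$ is triangular with unit diagonal. Hence every $x$ can be written uniquely as
$$x=ae_0+ue_1+ve_2+z,\qquad z\in Y_3,$$
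and $a,u,v,z$ depend linearly and continuously on $x$. Choose $\varepsilon_0$ so that $|u|\le1/2$ on $\varepsilon_0B_X$.

For $n\ge3$ define the pairwise disjoint closed sets
$$P_n:=\{x:\ v=n^{-2},\ z\in Y_n,\ \langle e_n^*,z\rangle\ge0\},\qquad P_\infty:=\{x:\ v=0,\ z\in Y\}.$$
For $i=0,1$ let
$$
h_i(x):=\begin{cases}
-\dfrac1n-\exp(u)\sqrt{\langle e_n^*,z\rangle}&\text{if }x\in P_n,\ n\equiv i\pmod 2,\\
0&\text{if }x\in P_\infty,\\
\infty&\text{otherwise},
\end{cases}
$$
and put $g_0:=6(h_0+a)$ and $g_1:=6(h_1-a)$.

*Lower semicontinuity.* The function $h_i$ is continuous on each of the closed pieces of its domain. So it suffices to consider $x^j\to x$ with $x^j\in P_{n_j}$, $n_j\equiv i\pmod2$ and $n_j\to\infty$. Then $v=0$ and $z\in Y$, so $x\in P_\infty$. Since the $e_n^*$ are bounded,
$$\langle e_{n_j}^*,z^j\rangle=\langle e_{n_j}^*,z^j-z\rangle\to0.$$
Thus $h_i(x^j)\to0=h_i(x)$.

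*Proof of (a).* If $g_1(x)\le0$ and $g_0(x)<\infty$, then $x\in P_\infty$ and $a\ge0$. Hence $g_0(x)=6a\ge0=g_0(0)$.

*Proof of (b).* We first locate $x_i$. If $x\in P_\infty$, then $x+n^{-2}e_2\in P_n$, and $g_i(x+n^{-2}e_2)-g_i(x)=-6/n$ for $n\equiv i\pmod2$. So the right side of (1) is $-\infty$ in the direction $e_2$. At a point of $P_n$ in the domain of $g_i$ with $\langle e_n^*,z\rangle=0$, it is $-\infty$ in the direction $e_n$.

Consequently $x_i\in P_{n_i}$ for some $n_i\equiv i\pmod 2$, and $t_i:=\langle e_{n_i}^*,z_i\rangle>0$. Here $u_i$ and $z_i$ denote the coordinates of $x_i$. Applying (1) in the directions $\pm e_0$, $\pm e_1$ and $\pm e_k$, $k\ge n_i$, gives
$$\langle x_i^*,e_0\rangle=6(-1)^i,\qquad\langle x_i^*,e_1\rangle=-6\exp(u_i)\sqrt{t_i},$$
$$\langle x_i^*,e_{n_i}\rangle=-\frac{3\exp(u_i)}{\sqrt{t_i}},\qquad\langle x_i^*,e_k\rangle=0\quad(k>n_i).$$

Suppose that $|\langle r,e_0\rangle|\le1$. Then $|\mu_0-\mu_1|\le1/6$, so $\mu_0,\mu_1\ge5/12$. The integers $n_0$ and $n_1$ have different parity; let $n_j$ be the larger. Then
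$$|\langle r,e_1\rangle|\ge6\mu_j\exp(u_j)\sqrt{t_j},\qquad\|r\|_K\ge|\langle r,e_{n_j}\rangle|=\frac{3\mu_j\exp(u_j)}{\sqrt{t_j}}.$$
The product of these bounds is $18\mu_j^2\exp(2u_j)\ge\frac{25}{8}\exp(-1)>1$. This proves (11). Since $e_0,e_1\in K$, it follows that $\|r\|_K>1$. $\square$
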